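# Optimal Local Sensitivity Bounds for Dot-Product Self-Attention at Every Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Certifying a transformer against $\ell_2$ perturbations requires a bound on how far a self-attention layer can move from its value at a fixed input. The LoFAST bound of Havens et al. (2024) is cubic in the perturbation radius, and its softmax term ignores the attention maps. We determine the best bound that can be computed from the attention maps and the norms of the weights and projected tokens, up to absolute constant factors in the value, the radius and the token norms. The result holds for all weights, sequence lengths, numbers of heads and radii. It rests on an inequality that reduces the nonlinear part of the problem to perturbations of one token. We also give a closed-form bound that is linear in the radius. On inputs with a bounded, scale-invariant condition number, its slope is within a logarithmic factor of the best slope for that very input. For general inputs, approximating the sensitivity is NP-hard even with polynomial slack in the radius.

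## 1. Introduction

Dot-product self-attention (Vaswani et al., 2017) is the central layer of current vision and language models. It is not globally Lipschitz (Kim et al., 2021), so the usual route to certified robustness does not apply to it. Havens et al. (2024) showed that a local quantity suffices: the largest deviation of the layer from its clean output over a ball of radius $\epsilon$. Their main theorem, LoFAST, bounds this deviation by two terms. The first freezes the attention maps and is exact. The second accounts for the change of the maps through the global Lipschitz constant of the softmax.

The second term can be far from the truth. It can be too large by a factor proportional to the sequence length $n$, it adds up over the heads, and it grows like $\epsilon^3$. Jacobian and second-order analyses are accurate only while the attention scores move little. This paper treats every radius, including those at which attention rows switch from one key to another. The contributions are as follows.

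- **A sharper bound.** Theorem 1 strengthens LoFAST. Its new term is computed from the attention maps by a spectral norm and a sort.
- **A matching lower bound.** Theorem 2 shows that this term is optimal up to absolute constants, for every collection of attention maps and every radius, among bounds that use the same data.
- **A near-optimal slope at the given input.** Theorem 3 gives a closed-form $L(X)$ with $\|F(X')-F(X)\|_F\le L(X)\|X'-X\|_F$ for all $X'$. On well-conditioned inputs it is optimal within $O(\log n)$, however large the scores are.

The results are theoretical. We have not optimized the constants and report no experiments.

## 2. Related Work

**Lipschitz Bounds for Self-Attention.** Castin et al. (2024) bound the Lipschitz constant on bounded tokens by a multiple of $\sqrt n$. Their lower bound uses one token that attracts all queries, a device we reuse at large radii. Yudin et al. (2025) bound the Jacobian in terms of the attention map. They and Nair (2025) show that the softmax is $\frac12$-Lipschitz in $\ell_2$, which halves the second term of LoFAST. Emadi (2026) computes the $\ell_\infty\to\ell_1$ norm of the softmax Jacobian by splitting the keys into two groups, and our lower bound uses a random split of this kind. The attention-dependent bounds in these works concern the derivative at one point.

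**Certificates at a Finite Radius.** Rezazadeh & Gholami Davoodi (2026) optimize one softmax row exactly over a box of scores. Huang et al. (2026) bound the finite response of a row by divergences between attention distributions. Our problem couples all rows through one perturbation budget. Ataei (2026; 2027) gives conic certificates for scalar specifications whose gap is of second order as the radius tends to zero. The first of these papers proves hardness for boxes and leaves open the case of balls with many keys. The proof of Proposition 1 also gives hardness in that case.

**Tools from Other Areas.** Lemma 4 adapts the greedy analysis of budgeted maximum coverage (Khuller et al., 1999). The weights $1/\log(1/p)$ in Theorem 3 have the order of the sub-Gaussian variance proxy of a Bernoulli variable (Kearns & Saul, 1998). A Lipschitz bound with one endpoint fixed is called calmness in variational analysis (Rockafellar & Wets, 1998).

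## 3. Preliminaries and Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Scalar functions act on vectors entrywise. The letter $C$ denotes absolute constants, and $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$.

**Dot-Product Self-Attention.** The input $X\in\mathbb R^{n\times d}$ has rows $x_1,\dots,x_n$, with $n\ge2$. The layer with $h$ heads is

$$F(X)=HX+\sum_{l=1}^hP_l(X)XV_l,\qquad P_l(X)=\mathrm{softmax}(XA_lX^\mathsf T),$$

where $H\in\mathbb R^{n\times n}$, $A_l=W_l^Q(W_l^K)^\mathsf T/\sqrt{d/h}$ and $V_l=W_l^VW_l^O$. Let $W^Q,W^K,W^V,W^O\in\mathbb R^{d\times d}$ be the weights concatenated over the heads. We assume they are nonzero, since otherwise $F$ is linear. Put

$$a=\frac{\|W^Q\|\|W^K\|}{\sqrt{d/h}},\qquad v=\|W^V\|\|W^O\|.$$

**Slots.** A *slot* is a pair $i=(l,m)$ of a head and a token. There are $N=nh$ slots, and $i\sim j$ means that $i$ and $j$ belong to the same head. The normalized query, key and value of slot $i$ are

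$$q_i=\frac{(W_l^Q)^\mathsf Tx_m}{\|W^Q\|},\qquad k_i=\frac{(W_l^K)^\mathsf Tx_m}{\|W^K\|},\qquad u_i=\frac{(W_l^V)^\mathsf Tx_m}{\|W^V\|}.$$

Let $R>0$ bound the norms of all these vectors. Any bound on the token norms will do. The scores are $a\langle q_i,k_j\rangle$. We set

$$P=\mathrm{diag}(P_1(X),\dots,P_h(X))\in\mathbb R^{N\times N},\qquad y_i=\sum_jP_{ij}u_j,$$

and note that $1\le\|P\|\le\sqrt n$.

Primes refer to a perturbed input $X'$. Define $\alpha_i=\|q_i'-q_i\|$, $\beta_i=\|k_i'-k_i\|$ and $\gamma_i=\|u_i'-u_i\|$. Each of the vectors $\alpha,\beta,\gamma\in\mathbb R^N$ has norm at most $\|X'-X\|_F$.

**Problem Statement.** We seek upper bounds on

$$\delta^*(X,\epsilon)=\max_{\|X'-X\|_F\le\epsilon}\|F(X')-F(X)\|_F .$$

Theorem 1 of Havens et al. (2024) states that $\delta^*(X,\epsilon)\le\zeta(X)\epsilon+\delta_2^{\rm Lo}$, where

$$\zeta(X)=\Big\|H\otimes I_d+\sum_lP_l(X)\otimes V_l^\mathsf T\Big\|,\qquad \delta_2^{\rm Lo}=\sum_l\big(m_l\epsilon+\|A_l\|\epsilon^2\big)\big(\|XV_l\|+\|V_l\|\epsilon\big).$$

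Here $m_l$ is the operator norm of $\Gamma\mapsto\Gamma A_lX^\mathsf T+XA_l\Gamma^\mathsf T$. Likewise $\zeta(X)$ is the operator norm of $\Gamma\mapsto H\Gamma+\sum_lP_l(X)\Gamma V_l$, so $\zeta(X)\le\|H\|+v\|P\|$.

**What Tightness Can Mean.** No efficient bound is even roughly tight on all instances.

**Proposition 1.** *Fix $c\in(0,\frac14)$ and an integer $K\ge0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns a number $\delta$ with*

$$\delta^*(X,\epsilon)\le\delta\le n^{1/4-c}\,\delta^*(X,n^K\epsilon).$$

*This holds for one head, with $H=0$ or with $H=I$.*

We therefore use the following benchmark. Fix $H,a,v$ and the attention maps $P_1,\dots,P_h$. Let $\Delta(R,\epsilon)$ be the supremum of $\delta^*(X,\epsilon)$ over all layers and inputs, of any width, that have these data and admit the norm bound $R$. This is the smallest valid bound that depends only on these data.

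## 4. Local Sensitivity Analysis at Every Radius

We start from the splitting used by Havens et al. With $E_i=\sum_j(P'_{ij}-P_{ij})u_j'$, it gives

$$\|F(X')-F(X)\|_F\le\zeta(X)\epsilon+v\Big(\sum_i\|E_i\|^2\Big)^{1/2}.\tag{1}$$

Let $\epsilon_l$ be the largest of the norms of $\alpha,\beta,\gamma$ restricted to head $l$. Then $\epsilon_l\le\epsilon$ and $\sum_l\epsilon_l^2\le3\epsilon^2$. Call the head *near* if $\epsilon_l\le R$, and *far* otherwise. Proofs are in the appendix.

**The Response of One Softmax Row.** The first lemma describes finite changes of the softmax from both sides.

**Lemma 1.** *Let $p$ be a positive probability vector, and let $p'$ be the probability vector with $p_j'\propto p_je^{\xi_j}$.*

*(a) We have $\mathrm{TV}(p,p')\le\frac12\sum_jp_j(1-p_j)(e^{2|\xi_j|}-1)$.*

*(b) Let $\xi_j=\chi_jz_j$, with $z_j\ge0$ and independent uniform signs $\chi_j$. Then $D=\sum_{j:\chi_j=1}(p_j'-p_j)$ is always nonnegative, and*

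$$\mathbb ED\ge\tfrac1{32}\min\Big\{1,\sum_jp_j(1-p_j)(e^{z_j}-1)\Big\}.$$

Define $B_{ij}=P_{ij}(1-P_{ij})$, $b_i=\sum_jB_{ij}$, and

$$G=\tfrac14\big[\,B\ \ \mathrm{diag}(b)\,\big]\in\mathbb R^{N\times2N},\qquad \Phi(t)=\big\|\min\{1,G(e^t-1)\}\big\|^2 .$$

The matrix $G$ has one column for each key and one for each query.

In a near head, score $(i,j)$ changes by $\xi_{ij}=a\langle q_i,k_j'-k_j\rangle+a\langle q_i'-q_i,k_j'\rangle$. Hence $2|\xi_{ij}|\le\frac12(t_{ij}+t_i^Q)$, where

$$t_{ij}=4a|\langle q_i,k_j'-k_j\rangle|\le4aR\beta_j,\qquad t_i^Q=8aR\alpha_i .$$

Write $\mathrm{TV}_i$ for the total variation distance between row $i$ of $P$ and of $P'$. Lemma 1(a) and convexity of the exponential give

$$\|E_i\|\le4R\,\mathrm{TV}_i,\qquad \mathrm{TV}_i\le\min\Big\{1,\ \tfrac14\sum_jB_{ij}(e^{t_{ij}}-1)+\tfrac14b_i(e^{t_i^Q}-1)\Big\}.\tag{2}$$

Put $\tau=9aR\epsilon$. The vector $(4aR\beta,8aR\alpha)$ has norm at most $\tau$. It remains to bound $\Phi(t)$ over $t\ge0$ with $\|t\|\le\tau$, which is a nonconvex problem.

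**Reducing the Nonlinear Part to One Token.** For a set $S$ of rows, let $G^S$ be $G$ with those rows set to zero. Define

$$\Lambda_S=\max_j\ \sup_{0<s\le\tau}\frac{\big\|\min\{1,G^S_{\cdot j}(e^s-1)\}\big\|}{s},\qquad \sigma_S=\max\{\|G^S\|,\Lambda_S\}.$$

The quantity $\Lambda_S$ is the best gain from moving a single key or a single query.

Entry $(i,j)$ saturates at the level $s_{ij}=\log(1+1/G^S_{ij})\ge\log5$. Between consecutive levels, the squared ratio has the form $c_1/s^2+c_2((e^s-1)/s)^2$ with $c_1,c_2\ge0$, so it is convex. Before the first level it is nondecreasing. The supremum is therefore attained at $\tau$ or at some $s_{ij}\le\tau$, and sorting each column computes it.

**Lemma 2 (One-Token Inequality).** *For every $t\ge0$ with $\|t\|\le\tau$,*

$$\big\|\min\{1,G^S(e^t-1)\}\big\|\le(\|G^S\|+3\Lambda_S)\|t\| .$$

*Consequently $\Phi(t)\le\Psi_S^2$, where $\Psi_S=\big(|S|+16\tau^2\sigma_S^2\big)^{1/2}$.*

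Each row in $S$ is charged its largest possible change. The other rows are charged in proportion to the radius.

**Perturbations Larger than a Token.** In a far head, the product of the query and key perturbations matters. Define

$$\omega=\begin{cases}0,&\epsilon\le R,\\[2pt] \min\Big\{4\sqrt n,\ 6(1+aR^2)\|P\|+\dfrac{128a\epsilon^2}{\log n}\Big\},&R<\epsilon\le\dfrac{\log n}{32aR},\\[6pt] 4\sqrt n,&\text{otherwise.}\end{cases}$$

**Lemma 3.** *Every far head $l$ satisfies $\sum_{i\text{ in head }l}\|E_i\|^2\le\omega^2\epsilon_l^2$.*

These lemmas yield the new bound.

**Theorem 1.** *For all weights, all $X$, all $\epsilon>0$ and every set $S$ of slots,*

$$\delta^*(X,\epsilon)\le\zeta(X)\epsilon+\min\big\{\tfrac12\delta_2^{\rm Lo},\ \delta_2^S\big\},\qquad \delta_2^S=4vR\,\Psi_S+2v\omega\epsilon .$$

The first entry of the minimum is LoFAST with the known softmax constant $\frac12$. We keep it because it uses the spectral norm of the input, which can be advantageous. The second entry is new. The choice $S=\emptyset$ is in closed form, and Lemma 4 selects a near-optimal $S$.

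**Insights for Network Design.** Different heads occupy disjoint rows and columns of $G$. Hence $\sigma_\emptyset$ is a maximum over the heads, where LoFAST has a sum.

An attention weight close to $0$ or $1$ is protective only up to its level $s_{ij}$. If $m$ rows share a key and reach their levels by $s\le\tau$, then $\Lambda_\emptyset\ge\sqrt m/s$. This can happen while their contribution to the Jacobian is exponentially small in $s$.

Finally, suppose $aR^2\le1$ and $aR\epsilon\le\frac1{32}\log n$. Then $P_{ij}\le e^2/n$ and $e^\tau\le\sqrt n$, so $\sigma_\emptyset=O(1)$. Theorem 1 becomes

$$\delta^*(X,\epsilon)\le\|H\|\epsilon+Cv\epsilon\min\Big\{\sqrt n,\ 1+\frac{a\epsilon^2}{\log n}\Big\}.$$

## 5. Studying the Tightness of the Bounds

### 5.1. Optimality for Every Attention Map

A greedy procedure produces the set $S$ together with a vector showing that $\Psi_S$ is nearly attained.

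**Lemma 4.** *With at most $N+1$ evaluations of $\sigma_S$ and polynomial additional work, one can find $S$ and $t\ge0$ with $\|t\|\le\sqrt2\,\tau$ and $\Psi_S^2\le34\,\Phi(t)$.*

**Theorem 2 (Optimality).** *Consider any layer, input and radius, and let $S$ be the set from Lemma 4. Then*

$$\Delta(R,\epsilon)\ \le\ (\|H\|+v\|P\|)\epsilon+\delta_2^S\ \le\ C\,\Delta(\sqrt2R,\,60\epsilon).$$

*The second inequality is witnessed by the given layer and input, padded with six coordinates per head.*

The constant $C$ is independent of $n,d,h$, the weights, the attention maps and the radius. In the padded layer, each token carries a sign in its key and its value. The attack shifts attention towards the positive tokens, so the effects of different tokens never cancel.

### 5.2. Optimality at the Given Input

Using the directions of the queries gives a guarantee without padding. For $i\sim j$ let $\ell_{ij}=\log(e/B_{ij})$, and let $\ell_i=\log(e/b_i)$. Let $T_j$ be the matrix with rows $q_i^\mathsf T/\ell_{ij}$ for $i\sim j$. Put

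$$\mu=\max_j\|T_j\|,\qquad \nu=\frac{R}{\min_i\ell_i},\qquad L(X)=\|H\|+8v\sqrt n+64vaR(\mu+\nu).$$

We compare $L(X)$ with the best slope $L^*(X)=\sup_{\epsilon>0}\delta^*(X,\epsilon)/\epsilon$. Call the instance *$\kappa$-regular* if the following hold:

1. $W^K$ and $W^O$ have condition number at most $\kappa$.
2. Every query satisfies $\|q_i\|\ge R/\kappa$.
3. Every value $u_j$ is at distance at least $R/\kappa$ from the convex hull of the other values of its head.

**Theorem 3.** *For all weights and all $X,X'$,*

$$\|F(X')-F(X)\|_F\le L(X)\|X'-X\|_F .$$

*If $\|X'-X\|_F\le R$, the terms $\|H\|+8v\sqrt n$ may be replaced by $\zeta(X)$. If the instance is $\kappa$-regular, then*

$$L^*(X)\le L(X)\le C\kappa^4\log n\,\big(L^*(X)+\|H\|\big).$$

*The last inequality remains true when $L^*$ is restricted to perturbations of one token.*

Regularity is unchanged when a weight matrix is rescaled, or when $X$ and $R$ are rescaled together. The guarantee is thus uniform in the softmax temperature. For example, take multiples of orthogonal matrices as weights, independent standard Gaussian tokens, and $d/h\ge C\log N$. Concentration of norms and inner products gives $\kappa=O(1)$ with high probability.

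The first inequality has no restriction on $X'$. The constants $L(\cdot)$ along the clean forward pass therefore multiply to a linear bound for a deep network. Iterating LoFAST instead triples the degree in $\epsilon$ at each attention layer.

### 5.3. Comparison to Earlier Bounds

In both examples, $h=1$, $H=0$, $W^Q=\sqrt d\,I$ and $W^K=W^V=W^O=I$.

**Long Sequences.** Let all tokens equal one unit vector, and let $\epsilon\le1$. Then $m_1\ge2\sqrt n$ and $\|X\|=\sqrt n$, so LoFAST is at least $2n\epsilon$. Theorem 1 gives $O(\epsilon)$.

**Sharp Attention.** Let $X=RI_n$ with $R^2\ge2\log(2n)$. Then $\zeta=1$ and $b_i\le2ne^{-R^2}\le e^{-R^2/2}$, so $\mu,\nu\le2/R$. Theorem 3 gives $\delta^*\le257\epsilon$ for all $\epsilon\le R$. At $\epsilon=R$, three other approaches lose unbounded factors.

- LoFAST is at least $2R^2\epsilon$.
- Any bound through the Lipschitz constant on the ball is $\Omega(R^2\epsilon)$. At $x_1'=R(e_1+e_2)/2$ we have $P'_{11}=P'_{12}\ge\frac13$. Moving $x_1'$ along $(e_1-e_2)/\sqrt2$ then changes $F_{11}$ at rate at least $R^2/(18\sqrt2)$.
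- Any bound that combines separate worst cases for the rows is at least $\sqrt n\,\epsilon/2$. Indeed, moving $x_i$ to $0$ changes $F_{ii}$ by at least $R/2$.

## 6. Conclusion

We have determined, up to absolute constants, how much the attention maps and norms reveal about the local sensitivity of self-attention at any radius. We have also given a linear bound whose slope is nearly optimal on every regular input. Two questions remain: the best constants in Theorem 2, and whether an efficiently computable slope can avoid the logarithm in Theorem 3.

## A. Detailed Derivations and Proofs

### A.1. Proof of Proposition 1

Take a graph with $p$ vertices, adjacency matrix $M$ and independence number $\iota$. We use two known facts.

- For $z\ge0$, we have $z^\mathsf T(I+M)z\ge(\mathbf 1^\mathsf Tz)^2/\iota$ (Motzkin & Straus, 1965).
- For every $c'>0$, approximating $\iota$ within $p^{1-c'}$ is NP-hard (Håstad, 1999; Zuckerman, 2007).

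A token is a triple $(q,k,u)\in\mathbb R^p\times\mathbb R^p\times\mathbb R$, padded with zeros so that $\sqrt d$ is an integer. The scores are $a\langle q_i,k_j\rangle$, and $V_1$ projects onto $u$. The pairs $(k,u)$ are:

- $p^2$ copies of $(0,0)$;
- $(e_x,1)$ and $(2e_x,0)$ for each vertex $x$;
- two copies of $(e_x+e_y,0)$ for each edge $xy$.

Thus $n\le3p^2$. A query $q$ produces the attention output

$$g(z)=\frac{\mathbf 1^\mathsf Tz}{\mathbf 1^\mathsf Tz+p^2+z^\mathsf T(I+M)z},\qquad z=e^{aq}.$$

The first fact and the inequality of arithmetic and geometric means give $g\le g^*:=\sqrt\iota/(\sqrt\iota+2p)$. Equality holds when $z$ equals $p/\sqrt\iota$ on a maximum independent set and $0$ elsewhere.

Let $r=2p^2$, $r'=n^Kr$ and $\epsilon=r/a$. Set $aq_1=-p\mathbf 1$, and $aq_i=-(r'+p)\mathbf 1$ for $i>1$.

Within radius $n^K\epsilon=r'/a$, every $\|aq_i'\|$ is bounded by a polynomial in $p$ that does not depend on $a$. By Lemma 1(a), the perturbations of keys and values and the residual term together contribute at most $\mathrm{poly}(p)/a$ to the deviation. Choose $a$ to be a power of $p$ that makes this at most $p^{-2}$.

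It remains to consider the queries. For $i>1$, we have $g\le e^{-p}$ before and after the perturbation. For $i=1$, the value of $g$ starts below $e^{-p}$ and never exceeds $g^*$. Raising the coordinates of $aq_1$ on a maximum independent set to $\log(p/\sqrt\iota)$ moves $aq_1$ by at most $2p^{3/2}\le r$. It brings $g$ within $\mathrm{poly}(p)e^{-p}$ of $g^*$.

Hence $\delta^*(X,\epsilon)$ and $\delta^*(X,n^K\epsilon)$ both equal $g^*+O(p^{-2})=\Theta(\sqrt\iota/p)$. The number $\delta$ would approximate $\iota$ within $O(n^{1/2-2c})=O(p^{1-4c})$, contradicting the second fact. ∎

### A.2. Proof of Lemma 1

**(a)** Jensen's inequality gives $1/\sum_kp_ke^{\xi_k}\le\sum_kp_ke^{-\xi_k}$. Hence $p_j'-p_j\le\sum_kp_jp_k(e^{\xi_j-\xi_k}-1)$. Summing positive parts,

$$\mathrm{TV}(p,p')\le\sum_{j<k}p_jp_k\big(e^{|\xi_j-\xi_k|}-1\big)\le\frac12\sum_{j<k}p_jp_k\big[(e^{2|\xi_j|}-1)+(e^{2|\xi_k|}-1)\big].$$

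The right side is the stated bound.

**(b)** For fixed signs, the mass of $p'$ on the positive indices is nondecreasing in every $z_j$. So $D\ge0$, and decreasing any $z_j$ gives a lower bound on $D$.

Let $T=\{j:p_j\le\frac12\}$ and $\bar x=\sum_{j\in T}p_j(e^{z_j}-1)$. We claim $\mathbb ED\ge\frac1{16}\min\{1,\bar x\}$. After decreasing $z$, we may assume $\bar x\le1$. Let $x$ be the part of the sum $\bar x$ with $\chi_j=1$, and let $p_-=\sum_{k:\chi_k=-1}p_k$. Keeping only the $z_j$ that appear in $x$ gives

$$D\ge\frac{p_-x}{1+x}\ge\frac{p_-x}2,\qquad \mathbb E[p_-x]=\frac14\sum_{j\in T}p_j(1-p_j)(e^{z_j}-1)\ge\frac{\bar x}8 .$$

This proves the claim.

At most one index $j$ lies outside $T$. For it, keep only $z_j$, restrict to the event $\chi_j=-1$, and put $w=(1-p_j)(e^{z_j}-1)$. The other indices gain total mass $p_jw/(1+w)$. In expectation, half of it goes to positive indices. Therefore

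$$\mathbb ED\ge\frac14\,\frac{p_jw}{1+w}\ge\frac1{16}\min\{1,w\}.$$

Averaging the two lower bounds proves (b). ∎

### A.3. Proof of Lemma 2

Write $G$ and $\Lambda$ for $G^S$ and $\Lambda_S$, and let $\phi(s)=e^s-1-s$. Call an entry *reachable* if $s_{ij}\le\tau$. Decompose

$$G(e^t-1)=Gt+x+z,$$

where $x_i$ and $z_i$ are the sums of $G_{ij}\phi(t_j)$ over the unreachable and the reachable entries of row $i$, respectively. It suffices to prove $\|x\|\le\Lambda\|t\|$ and $\|\min\{1,z\}\|\le2\Lambda\|t\|$.

*Unreachable entries.* The ratio $\phi(s)/s^2$ is increasing, so $\phi(t_j)\le(t_j/\tau)^2(e^\tau-1)$. The unreachable entries of the vector $G_{\cdot j}(e^\tau-1)$ are below $1$, so together they have norm at most $\Lambda\tau$. The triangle inequality gives

$$\|x\|\le\sum_j\frac{t_j^2}{\tau^2}\Lambda\tau\le\Lambda\|t\| .$$

*Reachable entries.* With sums over reachable entries only,

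$$\|\min\{1,z\}\|^2\le\sum_j\sum_i\min\{1,G_{ij}\phi(t_j)\}.$$

Fix $j$ with $t_j>0$. Write $\phi=\phi(t_j)$, $m=\min\{1,\phi/4\}$ and $c=\log(1+\phi/m)$. By the definition of $\Lambda$, for every $s>0$ at most $\Lambda^2s^2$ reachable entries of column $j$ have $s_{ij}\le s$. Since $G_{ij}\le\frac14$,

$$\begin{aligned}\sum_i\min\{1,G_{ij}\phi\}&=\int_0^m\#\{i:s_{ij}\le\min\{\tau,\log(1+\phi/y)\}\}\,dy\\&\le\Lambda^2\int_0^m\big(c+\log(m/y)\big)^2dy=\Lambda^2m(c^2+2c+2).\end{aligned}$$

We check that $m(c^2+2c+2)\le4t_j^2$.

- If $\phi\ge4$, then $m=1$ and $1.6<\log5\le c\le t_j$, which gives the inequality.
- If $\phi<4$, then $t_j<2$ and so $\phi\le1.1t_j^2$. Here $m=\phi/4$, $c=\log5$ and $c^2+2c+2<8$.

Summing over $j$ proves the first assertion of the lemma. The second follows because each row of $S$ contributes at most $1$ to $\Phi$. ∎

### A.4. Proof of Lemma 3

We restrict all vectors to head $l$ and write $r=\epsilon_l>R$. Since $\|u_j'\|\le2r$, we have $\|E_i\|\le4r$. This gives the bound $4\sqrt n\,r$.

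Now suppose $aR\epsilon\le\lambda/32$, where $\lambda=\log n$. Put $t=aR\beta$. Then $aR^2\le\lambda/32$ and $\|t\|\le\lambda/32$, so

$$P_{ij}e^{t_j}\le n^{-3/4},\qquad n^{-1/4}\|t\|\le\tfrac1{20},\qquad (Pt)_i\le n^{-3/8}\|t\|\le\tfrac1{20}.\tag{3}$$

*Step 1: move the keys and values.* Let $\hat y_i$ be the output with the old query and the new keys and values. The score changes satisfy $|\xi_{ij}|\le t_j$. By Jensen's inequality and (3), $Z_i=\sum_jP_{ij}e^{\xi_{ij}}\ge e^{-1/20}$. Since $\sum_jP_{ij}(u_j-y_i)=0$,

$$\hat y_i-y_i=\frac1{Z_i}\sum_jP_{ij}\big[(e^{\xi_{ij}}-1)(u_j-y_i)+e^{\xi_{ij}}(u_j'-u_j)\big].$$

Let $w=2Rt+\gamma$, so that $\|w\|\le(1+2aR^2)r$. Using $e^s-1\le se^s$ twice, and then (3),

$$\|\hat y_i-y_i\|\le e^{1/20}\sum_jP_{ij}e^{t_j}w_j\le e^{1/20}\big[(Pw)_i+n^{-3/4}\|t\|\|w\|\big].$$

Over the $n$ rows, these changes have norm at most $2\|P\|(1+2aR^2)r$.

*Step 2: move the queries.* Suppose first that $ar\alpha_i\le\lambda/32$. Along the segment from $q_i$ to $q_i'$, all scores have absolute value at most $2ar(R+\alpha_i)\le\lambda/8$. All attention weights are therefore at most $n^{-3/4}$.

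The derivative of the output with respect to the query is $a$ times the cross-covariance of $u_j'$ and $k_j'$ under these weights. Both second moments are at most $2R^2+2n^{-3/4}r^2$. Since $n^{-3/4}\le1/\lambda$, the Cauchy–Schwarz inequality gives

$$\|y_i'-\hat y_i\|\le2a(R^2+r^2/\lambda)\alpha_i .$$

If instead $ar\alpha_i>\lambda/32$, then $\|y_i'-\hat y_i\|\le4r\le128ar^2\alpha_i/\lambda$. The changes in this step thus have norm at most $(2aR^2+128ar^2/\lambda)r$.

Finally, $E_i=y_i'-y_i-\sum_jP_{ij}(u_j'-u_j)$, and the last terms have total norm at most $\|P\|r$. Adding the three bounds and using $\|P\|\ge1$ and $r\le\epsilon$ proves the lemma. ∎

### A.5. Proof of Theorem 1

The term $\delta_2^{\rm Lo}$ bounds $\|\sum_l(P_l(X')-P_l(X))X'V_l\|_F$ using the softmax Lipschitz constant $1$. The constant $\frac12$ (Nair, 2025; Yudin et al., 2025) gives the first entry of the minimum.

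By (2) and Lemma 2, the near heads contribute at most $4R\Psi_S$ to $(\sum_i\|E_i\|^2)^{1/2}$. By Lemma 3, the far heads contribute at most $\sqrt3\,\omega\epsilon$. Substituting into (1) gives the second entry. ∎

### A.6. Proof of Lemma 4

Let $f(t)=G(e^t-1)$, and let $t\oplus w=\sqrt{t^2+w^2}$ entrywise. The ratio $(e^s-1)/s$ is increasing, so

$$(e^{t_j\oplus w_j}-1)^2\ge(e^{t_j}-1)^2+(e^{w_j}-1)^2 .$$

The triangle inequality in $\mathbb R^2$ then gives

$$f_i(t\oplus w)^2\ge f_i(t)^2+f_i(w)^2 .\tag{4}$$

For each $S$ there is a vector $w\ge0$ with $\min\{1,\tau\}\le\|w\|\le\tau$ and

$$\sum_{i\notin S}\min\{1,f_i(w)^2\}\ge\sigma_S^2\|w\|^2 .\tag{5}$$

If $\sigma_S=\Lambda_S$, take $w=se_j$ for a maximizing pair $(j,s)$ in which $s$ is $\tau$ or a saturation level. Otherwise, take a nonnegative top right singular vector of $G^S$ with norm $\min\{1,\tau\}$. It satisfies $Gw\le\min\{1,f(w)\}$, because the row sums of $G$ are at most $\frac12$.

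Start from $t=0$. While $\|t\|<\tau$, let $S=\{i:f_i(t)^2\ge\frac12\}$, choose $w$ as in (5), and replace $t$ by $t\oplus w$. Each step increases $\|t\|^2$ by $\|w\|^2$, so the process ends with $\tau\le\|t\|\le\sqrt2\tau$.

By (4), in each step a row $i\notin S$ gains at least $\frac12\min\{1,f_i(w)^2\}$ in $\Phi$, and no row loses. So $\Phi$ increases by at least $\frac12\sigma_S^2\|w\|^2$.

The sets $S$ only grow, and hence $\sigma_S$ never increases. The last set used and the final $t$ therefore satisfy

$$\Phi(t)\ge\tfrac12\sigma_S^2\tau^2,\qquad \Phi(t)\ge\tfrac12|S| .$$

This gives $\Psi_S^2\le34\Phi(t)$.

At most $N+1$ different sets occur. While $S$ is unchanged we reuse $w$, and $m$ such steps produce $t\oplus\sqrt m\,w$. Binary search finds the first $m$ at which $S$ changes or the process ends. ∎

### A.7. Proof of Theorem 2

The middle expression depends only on $H,a,v,P,R,\epsilon$. The first inequality is therefore Theorem 1 together with $\zeta\le\|H\|+v\|P\|$.

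For the second inequality, the middle expression has a bounded number of terms. It suffices to attain each of them up to an absolute factor.

*The padded layer.* Fix signs $\chi\in\{\pm1\}^N$. For each slot $i=(l,m)$, append to token $m$ six coordinates assigned to head $l$:

$$(R,\ 0,\ 0,\ \chi_iR,\ \chi_iR,\ 0).$$

Head $l$ appends the first two to its normalized query, the next two to its key, and the fifth to its value. It writes the new output coordinate to the sixth.

This replaces each weight matrix $W$ by the direct sum of $W$ and $\|W\|$ times a partial permutation matrix, up to reordering. We also multiply $W^Q$ by $\sqrt{1+6h/d}$, to compensate for the new head dimension. Then $a$, $v$ and all scores are unchanged, and $\sqrt2R$ is a valid norm bound.

*The perturbations.* For nonnegative $\alpha,\beta,\gamma\in\mathbb R^N$, change the appended coordinates to

$$\big(R,\ \alpha_i,\ \chi_i\beta_i,\ \chi_i(R+\beta_i),\ \chi_iR+\gamma_i,\ 0\big).$$

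The squared norm of this perturbation is $\|\alpha\|^2+2\|\beta\|^2+\|\gamma\|^2$. Score $(i,j)$ changes by $\chi_jz_{ij}$, where

$$z_{ij}=a(R\beta_j+R\alpha_i+\alpha_i\beta_j)\ge0 .$$

The sixth coordinate is not perturbed, so the residual term does not affect it. The sixth output coordinate of slot $i$ changes by

$$v\big[2RD_i+(P'\gamma)_i\big],\qquad D_i=\sum_{j:\chi_j=1}(P_{ij}'-P_{ij})\ge0 .\tag{6}$$

Below, entries of $\alpha,\beta,\gamma$ that are not specified are zero.

*The terms $\|H\|\epsilon$ and $v\|P\|\epsilon$.* Attention does not read the sixth coordinate. Perturbing it along a top singular vector of $H$ attains $\|H\|\epsilon$. Taking $\gamma$ to be a nonnegative top right singular vector of $P$, with norm $\epsilon$, attains $v\|P\|\epsilon$.

*The term $vR\Psi_S$.* Let $t=(t^K,t^Q)$ be the vector from Lemma 4. Put $\beta=t^K/(aR)$ and $\alpha=t^Q/(aR)$. The perturbation has norm at most $2\tau/(aR)=18\epsilon$. We have

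$$e^{z_{ij}}-1\ge(e^{t_j^K}-1)+(e^{t_i^Q}-1).$$

For uniform signs, Lemma 1(b) therefore gives $\mathbb ED_i\ge\frac1{32}\min\{1,f_i(t)\}$. Some choice of signs satisfies

$$\sum_iD_i^2\ge2^{-10}\Phi(t)\ge2^{-10}\Psi_S^2/34 .$$

By (6), the deviation is at least $vR\Psi_S/100$.

*The term $v\omega\epsilon$.* We may assume $\epsilon>R$. Put $\lambda=\log n$. Choose one slot $j$, give it the sign $+1$ and all others $-1$, and set $\beta_j=\gamma_j=34\epsilon$.

For $i\sim j$ we have $P_{ij}\ge e^{-2aR^2}/n$. Thus $z_{ij}\ge2aR^2+\lambda$ implies $P_{ij}'\ge\frac12$, and then (6) is at least $17v\epsilon$.

If $aR\epsilon>\lambda/32$, this condition holds for all $n$ rows of the head. The deviation is at least $17v\sqrt n\,\epsilon\ge v\omega\epsilon$.

Suppose now that $aR\epsilon\le\lambda/32$. Let $m=\min\{n,\lfloor(a\epsilon^2/\lambda)^2\rfloor\}$. Then

$$\omega\le C\big(\|P\|+\sqrt m+aR^2\|P\|\big).$$

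The first summand was treated above.

For the second, assume $m\ge1$, and in addition set $\alpha_i=\epsilon/\sqrt m$ on $m$ rows of the head. These rows satisfy $z_{ij}\ge2aR^2+\lambda$, so the deviation is at least $17v\sqrt m\,\epsilon$. The perturbation has norm at most $\sqrt{3\cdot34^2+1}\,\epsilon<60\epsilon$.

For the third, take $\alpha=\gamma=0$, and let $\beta$ be a nonnegative top right singular vector of $P$ with norm $\epsilon$. As in (3), $P_{ij}\le n^{-3/4}\le\frac34$ and $aR(P\beta)_i\le1$. Lemma 1(b) gives $\mathbb ED_i\ge2^{-7}aR(P\beta)_i$. Some choice of signs then gives deviation at least $2^{-6}vaR^2\|P\|\epsilon$. ∎

### A.8. Proof of Theorem 3

**Upper bound.** Let $\epsilon=\|X'-X\|_F$. For a slot $i$ in a near head, use the notation of (2) and put

$$\rho_i^2=\sum_{j\sim i}\Big(\frac{t_{ij}}{\ell_{ij}}\Big)^2+\Big(\frac{t_i^Q}{\ell_i}\Big)^2 .$$

We claim $\mathrm{TV}_i\le2\rho_i$. This is clear if $\rho_i>\frac12$. For $0<b\le1$, $\ell=\log(e/b)$ and $0\le x\le\frac12$, convexity gives

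$$b(e^{\ell x}-1)\le2x\,be^{\ell/2}=2x\sqrt{eb}.$$

If $\rho_i\le\frac12$, apply this to each term in (2). Since $\sum_jB_{ij}+b_i\le2$, the Cauchy–Schwarz inequality gives $\mathrm{TV}_i\le\frac12\sqrt{2e}\,\rho_i\le2\rho_i$.

Summing over the slots,

$$\sum_i\rho_i^2\le16a^2\sum_j\|T_j(k_j'-k_j)\|^2+64a^2\nu^2\|\alpha\|^2\le64a^2(\mu+\nu)^2\epsilon^2 .$$

The near heads thus contribute at most $64vaR(\mu+\nu)\epsilon$ to (1). By Lemma 3, the far heads contribute at most $4\sqrt3\,v\sqrt n\,\epsilon\le7v\sqrt n\,\epsilon$, and there are none if $\epsilon\le R$. Together with $\zeta\le\|H\|+v\sqrt n$, this proves both upper bounds.

**Lower bound.** Let $L_0$ be the supremum of $(\sum_i\|y_i'-y_i\|^2)^{1/2}/\|X'-X\|_F$ over perturbations of one token. The condition on $W^O$ gives

$$L^*(X)+\|H\|\ge vL_0/\kappa .\tag{7}$$

*Step 1: $\sqrt n\le2L_0$.* Add $\pm\theta g$ to one token, where $\|g\|=1$ and $\theta\to\infty$. By regularity, generic $g$ satisfies $\langle q_i,(W_l^K)^\mathsf Tg\rangle\ne0$ for every head $l$ and every slot $i$ in it.

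Each slot of another token then attends fully to the moved token in the limit, for one of the two signs. For that sign,

$$\|y_i'-y_i\|/\theta\to\|(W_l^V)^\mathsf Tg\|/\|W^V\| .$$

Sum the squares over slots and both signs, and let $g$ approach a top singular vector of $(W^V)^\mathsf T$. This gives $2L_0^2\ge n-1\ge n/2$.

*Step 2: moving one key.* Fix a slot $j$ and a vector $w$. By the condition on $W^K$, we can change $k_j$ by $\pm w$ by moving its token a distance at most $\kappa\|w\|$. For $i\sim j$ with $i\ne j$, only score $(i,j)$ changes in row $i$. Hence

$$y_i'-y_i=(P_{ij}'-P_{ij})(u_j-\bar u_i)+P_{ij}'(u_j'-u_j),$$

where $\bar u_i$ is a convex combination of the other values of the head.

Let $m(w)$ be the number of these rows with $a|\langle q_i,w\rangle|\ge\ell_{ij}$. The log-odds of $P_{ij}$ have absolute value at most $\log(1/B_{ij})=\ell_{ij}-1$. For each counted row, one of the two signs moves the log-odds to distance at least $1$ on the other side of zero. For that sign, $|P_{ij}'-P_{ij}|\ge\frac15$. One sign works for at least half of the counted rows, so

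$$L_0\kappa\|w\|\ge\frac R{5\kappa}\sqrt{\frac{m(w)}2}-\sqrt n\,\kappa\|w\| .$$

By Step 1,

$$R\sqrt{m(w)}\le22\kappa^2L_0\|w\| .\tag{8}$$

*Step 3: the term $\nu$.* For $i\sim j$ with $i\ne j$, apply (8) to $w=\ell_{ij}q_i/(a\|q_i\|^2)$. Since $m(w)\ge1$ and $\|q_i\|\ge R/\kappa$, we obtain

$$aR^2/\ell_{ij}\le22\kappa^3L_0 .$$

Next, $B_{ii}=\sum_{j\ne i}P_{ii}P_{ij}\le\sum_{j\ne i}B_{ij}$. Some $j\ne i$ therefore has $B_{ij}\ge b_i/(2n)$. For this $j$, we have $\ell_{ij}\le\ell_i+\log(2n)\le\ell_i\log(2en)$. It follows that

$$aR\nu\le22\kappa^3\log(2en)\,L_0 .$$

*Step 4: the term $\mu$.* Fix $j$ and a unit vector $z$. Let $c_1\ge\dots\ge c_{n-1}$ be the numbers $|\langle q_i,z\rangle|/\ell_{ij}$ for $i\sim j$, $i\ne j$. If $c_m>0$, then $w=z/(ac_m)$ has $m(w)\ge m$, and (8) gives

$$aRc_m\le22\kappa^2L_0/\sqrt m .$$

The omitted row of $T_j$ has norm at most $R/\ell_{jj}\le\nu$, because $B_{jj}\le b_j$. Summing the squares over $m$ gives

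$$aR\mu\le22\kappa^2\sqrt{\log(en)}\,L_0+aR\nu .$$

Steps 1, 3 and 4 show that $L(X)\le\|H\|+C\kappa^3\log n\cdot vL_0$. Inequality (7) completes the proof. ∎
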